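# Sharp a priori error estimates for Stokes shape optimization on a reference domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the dissipated energy, with an $H^2$ penalty, for a planar Stokes flow in a channel whose lower wall is the graph of the control. The discretization is that of Fumagalli, Parolini and Verani: quartic splines with mesh size $\sigma$, and Taylor–Hood elements with mesh size $h$ on a reference square. The data are sufficiently smooth and the meshes are graded towards the corners with a fixed exponent. Neither smallness of the controls nor regularity of the state is assumed. The optimal value converges like $\sigma^3+h^4$ without any hypothesis on the minimizers, and like $\sigma^6+h^4$ if the constraints are inactive at some global minimizer. At a local minimizer with inactive constraints and positive second variation, the control converges in $H^m$ like $\sigma^{5-m}+h^{5-m}$, $m=1,2,3$. In that case the wall and the cost converge with order four, where the known order was two. Examples show that the rates for the optimal value are sharp, and that those for the control are sharp when $\sigma\simeq h$.

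## Introduction

The numerical solution of a shape optimization problem involves two approximations, one of the domain and one of the state equation. When the unknown boundary is a graph, the problem can be mapped onto a fixed domain and both errors can be studied with the tools of optimal control.

For scalar elliptic equations, convergence rates for optimal shapes were obtained by Eppler, Harbrecht and Schneider [6] and by Kiniger and Vexler [14]; see also [13]. Fumagalli, Parolini and Verani [7] carried the approach of [14] over to Stokes flow. Their main theorem states the order $\sigma^2+h^2$ for the control in $H^3$, for the state and for the cost. It requires small admissible controls, inactive constraints, a positive second variation, and $H^3\times H^2$ regularity of the state and of its variations.

Later work has mostly addressed other quantities. Volume formulas for the shape gradient on a given domain are known to be more accurate than boundary formulas [12], also for Stokes flow [16, 22]. Error estimates are available for shape gradient flows on finite time intervals [10, 11] and for material derivatives of Stokes solutions [19]. Higher orders for the optimal cost have been observed numerically [18]. We know of no proved order above two for the problem of [7].

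We keep the functional, the constraints and the finite elements of [7], and we remove the smallness and regularity hypotheses. The latter can fail even for smooth data vanishing near the corners (Remark A.3). We therefore grade the meshes. The grading exponent does not depend on the unknown corner angles, and the number of unknowns keeps its order. Theorem 2.8 gives the following rates.

| Hypotheses on the minimizer | Quantity | Rate in [7] | Rate here |
|---|---|---|---|
| none | optimal value | – | $\sigma^3+h^4$ |
| inactive constraints | optimal value | – | $\sigma^6+h^4$ |
| positive second variation | control in $H^2$ | – | $\sigma^{3/2}+h^3$ |
| both | control in $H^m$, $m=1,2,3$ | $\sigma^2+h^2$ | $\sigma^{5-m}+h^{5-m}$ |
| both | state | $\sigma^2+h^2$ | $\sigma^4+h^2$ |
| both | cost | $\sigma^2+h^2$ | $\sigma^6+h^4$ |

Gaining an order by duality, and deducing regularity of the control from the Hadamard formula, are ideas of [14]. The main new ingredient is a weighted regularity estimate, uniform over all admissible shapes. It makes the second variation of the energy bounded on $H^1$, which allows us to work in three norms at once. No result of [7] is used. In particular, the $H^3$ estimate is derived there from coercivity of the second variation in $H^3$, which cannot hold because that form is bounded on $H^2$. We obtain it by a different argument.

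Section 1 describes the problem, its well-posedness and its optimality conditions. Section 2 contains the error estimates, and Section 3 tests their sharpness. The regularity estimate is proved in Appendix A, and some facts on the second variation in Appendix B.

## 1. The optimal control problem

Let $I=(0,1)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and products, and $\|\cdot\|_m$, $(\cdot,\cdot)_m$ for those of $H^m(I)$. Let $Q=H^2(I)\cap H^1_0(I)$ and $Q^3=H^3(I)\cap H^1_0(I)$. For arbitrary $\varepsilon\in(0,1)$ and $R>0$, set
$$Q^{ad}=\{q\in Q^3:\ q\le 1-\varepsilon,\ \|q\|_3\le R\}.$$
The domain $\Omega_q=\{x\in I,\ q(x)<y<1\}$ is bounded by the graph $\Gamma_q$ of $q$ and by the sides $\Gamma_1\subset\{x=1\}$, $\Gamma_2\subset\{y=1\}$, $\Gamma_3\subset\{x=0\}$. The state $(u,p)$ solves
$$
\begin{gathered}
\eta u-\operatorname{div}(\nu\nabla u)+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega_q,\\
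u=0\text{ on }\Gamma_q,\quad \nu\partial_nu-pn=g_N\text{ on }\Gamma_1,\quad \partial_nu_x=u_y=0\text{ on }\Gamma_2,\quad u=g_D\text{ on }\Gamma_3,
\end{gathered}
$$
where $u_x,u_y$ are the components of $u$. Throughout, $\nu>0$, $\eta\ge0$ and $f$ are of class $C^3(\mathbb R^2)$, $g_N\in H^2(0,1)^2$, and $g_D\in H^3(0,1)^2$ with $g_D(0)=0$ and $g_{D,y}(1)=0$. Given $\alpha>0$, $\beta\ge0$ and $\overline V\in\mathbb R$, the problem is
$$\min_{q\in Q^{ad}}j(q),\qquad j(q)=e(q)+\alpha\|q''\|^2+\beta\Big(\int_Iq-\overline V\Big)^2,\qquad e(q)=\int_{\Omega_q}|\nabla u|^2. \tag{1.1}$$

Constants $c$ may depend on the data, on the parameters above, on the mesh regularity and on a fixed solution $\bar q$. They never depend on $\sigma$, $h$ or a generic $q\in Q^{ad}$. The symbol $\simeq$ denotes two-sided bounds with such constants.

### 1.1. Domain transformation

The map $T_q(x,y)=(x,\,y+(1-y)q(x))$ sends $\Omega_0=I^2$ onto $\Omega_q$. A superscript $q$ denotes composition with $T_q$. Put
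$$\gamma_q=1-q,\qquad A_q=\gamma_qDT_q^{-1}DT_q^{-T},\qquad C_q=\gamma_qDT_q^{-T}=\begin{pmatrix}1-q&-(1-y)q'\\0&1\end{pmatrix}.$$
Let $V=\{v\in H^1(\Omega_0)^2: v=0\text{ on }\Gamma_0\cup\Gamma_3,\ v_y=0\text{ on }\Gamma_2\}$ and $W=V\times L^2(\Omega_0)$. For $w=(u,p)$ and $\phi=(v,\pi)$ define
$$
\begin{aligned}
b(q)(v,\pi)&=-(\pi,C_q:\nabla v)=-(\pi,\operatorname{div}(C_q^Tv)),\\
B(q)(w,\phi)&=(\eta^q\gamma_qu,v)+(\nu^q\nabla u\,A_q,\nabla v)+b(q)(v,p)+b(q)(u,\pi),\\
F(q)(\phi)&=(\gamma_qf^q,v)+(g_N(y),\partial_xv),\qquad E(q)(w,\phi)=(\nabla u\,A_q,\nabla v).
\end{aligned}
$$
For $v\in V$, the second term of $F$ equals $\int_{\Gamma_1}g_N\cdot v$. With the lifting $w_D=(g_D(y),0)$, the transformed state $w=S(q)\in w_D+W$ solves
$$B(q)(w,\phi)=F(q)(\phi)\qquad\forall\phi\in W, \tag{1.2}$$
and $e(q)=E(q)(w,w)$.

We write $\mathcal Dw=(u,\nabla u,p)$ and $\|w\|_W=\|\mathcal Dw\|$. Then $B$, $E$ and $F$ have the form $(\mathsf B_q\mathcal Dw,\mathcal D\phi)$, $(\mathsf E_q\mathcal Dw,\mathcal D\phi)$ and $(\mathsf F_q,\mathcal D\phi)$. Apart from the fixed entry $g_N$, the coefficients are $C^3$ functions of $(x,y,q(x),q'(x))$. Let a dot denote the derivative with respect to $q$ in the direction $\delta q$. For $q\in Q^{ad}$ and $\mathsf M\in\{\mathsf B,\mathsf E,\mathsf F\}$ we thus have
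$$\|\mathsf M_q\|_{H^2(\Omega_0)}\le c,\qquad \|\dot{\mathsf M}_q\|_{H^2(\Omega_0)}\le c\|\delta q\|_3,\qquad |\dot{\mathsf M}_q|\le c(|\delta q|+|\delta q'|). \tag{1.3}$$
The second derivative obeys the corresponding bilinear pointwise bound.

### 1.2. Well-posedness of the problem

We call a symmetric form *stable* if it is bounded and satisfies the inf-sup condition.

**Proposition 1.1.** *The form $B(q)$ is stable on $W$, uniformly in $q\in Q^{ad}$.*

*Proof.* The velocity block is uniformly coercive. The matrices $C_q^{\pm1}$ are uniformly Lipschitz and are diagonal on $\Gamma_2$. Hence $v\mapsto C_q^Tv$ is an automorphism of $V$, with uniform bounds. Since $V$ carries no condition on $\Gamma_1$, the divergence maps $V$ onto $L^2(\Omega_0)$. So $b(q)$ satisfies a uniform inf-sup condition, and saddle-point theory [9] applies. ∎

By perturbation, stability persists on a neighbourhood of $Q^{ad}$ in $Q$. There $S$ and $j$ are of class $C^3$, with bounded derivatives. Since $Q^{ad}$ is compact in $Q$, problem (1.1) has a global solution.

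Let $\rho$ be the distance to the four corners of $\Omega_0$, and let $d(x)=\min(x,1-x)$. We define weighted spaces $\mathcal K^m$ and a mixed norm by
$$\|\varphi\|_{\mathcal K^m}^2=\sum_{l=0}^m\|\rho^{\,l-1/2}\nabla^l\varphi\|^2,\qquad \|\varphi\|_*=\operatorname*{ess\,sup}_{x\in I}\|\varphi(x,\cdot)\|_{L^2(0,1)}.$$
We have $H^m(\Omega_0)\subset\mathcal K^m$ for $m=1,2$. Multiplication by a function in $H^2(\Omega_0)$ is bounded on $\mathcal K^2$, by the algebra property of $H^2$ on rescaled dyadic annuli. If $\varphi\in\mathcal K^1$, then $\varphi^2\in W^{1,1}(\Omega_0)$ by the Cauchy–Schwarz inequality, so that
$$\|\varphi\|_*+\|\varphi(\cdot,0)\|_{L^2(I)}\le c\|\varphi\|_{\mathcal K^1}. \tag{1.4}$$

The next result replaces the regularity hypothesis of [7]. It is proved in Appendix A.

**Theorem 1.2.** *Let $q\in Q^{ad}$ and $\mathsf G\in\mathcal K^2$. If $w\in W$ and $B(q)(w,\phi)=(\mathsf G,\mathcal D\phi)$ for all $\phi\in W$, then $\|\mathcal Dw\|_{\mathcal K^2}\le c\|\mathsf G\|_{\mathcal K^2}$.*

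### 1.3. Optimality conditions

The adjoint state $\zeta=(z,s)\in W$ solves
$$B(q)(\zeta,\phi)=2E(q)(S(q),\phi)\qquad\forall\phi\in W. \tag{1.5}$$
The pair $X(q)=(S(q),\zeta)$ is the stationary point of the Lagrangian
$$\mathcal L(q;w,\zeta)=E(q)(w,w)-B(q)(w,\zeta)+F(q)(\zeta).$$
Therefore $e(q)=\mathcal L(q;X(q))$ and $e'(q)=\partial_q\mathcal L(q;X(q))$. The Lagrangian is a quadratic polynomial in $(w,\zeta)$, and we denote its Hessian by $\mathcal B(q)$. The system (1.2), (1.5) is triangular, so $\mathcal B(q)$ is stable on $W^2$. Theorem 1.2, applied to $S(q)-w_D$ and then to $\zeta$, gives
$$\|\mathcal DX(q)\|_{\mathcal K^2}+\|\mathcal DX(q)\|_*\le c\qquad\forall q\in Q^{ad}. \tag{1.6}$$

The Hadamard formula below is classical. What we need is its behaviour at the ends of $I$.

**Lemma 1.3.** *For $q\in Q^{ad}$ and $\delta q\in Q$ we have $e'(q)\delta q=(\psi_q,\delta q)$, where*
$$\psi_q=\big[\nabla u\,A_q:(\nabla u-\nu^q\nabla z)\big](\cdot,0),\qquad \|\psi_q\|_{L^1(I)}+\|d^{3/2}\psi_q'\|\le c.$$

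*Proof.* Let $\varphi\in\mathcal K^2$ and $\varphi_0=\varphi(\cdot,0)$. Applying (1.4) to $\varphi$ and to $\rho\,\partial_x\varphi$ gives $\varphi_0,\ d\varphi_0'\in L^2(I)$. Then $d\varphi_0^2\in W^{1,1}(I)$, so $d^{1/2}\varphi_0$ is bounded. By (1.6), $\psi_q$ is a sum of products of two such traces with Lipschitz coefficients. This proves the bounds.

By (1.3) and (1.6), both sides of the formula are continuous in $\|\delta q\|_1$. We may thus take $\delta q\in C_c^\infty(I)$. We work on $\Omega_q$, keeping the names of the variables. Up to a term independent of $q$, $\mathcal L$ is the integral of
$$L=|\nabla u|^2-\nu\nabla u:\nabla z-\eta u\cdot z+p\operatorname{div}z+s\operatorname{div}u+f\cdot z.$$
We have $T_{q+t\delta q}\circ T_q^{-1}=\mathrm{id}+t\mathcal V$ with $\mathcal V=(0,\frac{1-y}{1-q}\delta q)$. This field vanishes on $\Gamma_1\cup\Gamma_2\cup\Gamma_3$, and $\mathcal DX\in H^1\cap L^\infty$ on its support. A change of variables and the chain rule give
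$$e'(q)\delta q=\int_{\Omega_q}\operatorname{div}(L\mathcal V)-\int_{\Omega_q}\frac{\partial L}{\partial(\mathcal DX)}\cdot\mathcal D(\mathcal V\cdot\nabla X).$$
Integrating by parts and using the state and adjoint equations, we obtain
$$e'(q)\delta q=\int_{\Gamma_q}\big[L-(2\partial_nu-\nu\partial_nz+sn)\cdot\partial_nu-(pn-\nu\partial_nu)\cdot\partial_nz\big]\,\mathcal V\cdot n .$$
The fields $u,z$ are solenoidal and vanish on $\Gamma_q$, so $n\cdot\partial_nu=n\cdot\partial_nz=0$ there. The bracket therefore equals $\nu\nabla u:\nabla z-|\nabla u|^2$. Finally, $\mathcal V\cdot n\,d\Gamma=-\delta q\,dx$. ∎

**Proposition 1.4.** *Every local solution $\bar q$ of (1.1) satisfies $\bar q'''\in BV(I)$. If $j'(\bar q)=0$, then also $d^{3/2}\bar q^{(5)}\in L^2(I)$.*

*Proof.* Since $Q^{ad}$ is convex,
$$j'(\bar q)(q-\bar q)\ge0\qquad\forall q\in Q^{ad}. \tag{1.7}$$
Both constraints are convex and hold strictly at $q=0$. The multiplier rule under Slater's condition [17, §8.3] gives a finite measure $\kappa\ge0$ and a number $\mu\ge0$, each vanishing if its constraint is inactive, such that
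$$j'(\bar q)\tau+\int\tau\,d\kappa+\mu(\bar q,\tau)_3=0\qquad\forall\tau\in Q^3. \tag{1.8}$$
If $\mu=0$, Lemma 1.3 shows that $\bar q^{(4)}$ is a finite measure. If $\mu>0$, then $\bar q^{(6)}\in H^{-1}(I)$, so $\bar q\in H^5(I)$. Finally, $j'(\bar q)=0$ implies $2\alpha\bar q^{(5)}=-\psi_{\bar q}'$. ∎

## 2. A priori error estimates

We first bound the variations of the state, then treat the two discretizations in turn, and finally combine them.

### 2.1. Solution operator properties

**Lemma 2.1.** *For $q\in Q^{ad}$ and $\delta q,\tau\in Q$,*
$$\|X'(q)\delta q\|_W\le c\|\delta q\|_1,\qquad |e''(q)(\delta q,\tau)|\le c\|\delta q\|_1\|\tau\|_1 .$$
*If $\delta q\in Q^3$, then $\|\mathcal DX'(q)\delta q\|_{\mathcal K^2}\le c\|\delta q\|_3$.*

*Proof.* Differentiating (1.2) and (1.5) gives
$$B(q)(\dot w,\phi)=(\dot{\mathsf F}_q-\dot{\mathsf B}_q\mathcal Dw,\mathcal D\phi),\qquad B(q)(\dot\zeta,\phi)=(2\dot{\mathsf E}_q\mathcal Dw+2\mathsf E_q\mathcal D\dot w-\dot{\mathsf B}_q\mathcal D\zeta,\mathcal D\phi).$$
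The $\mathcal K^2$ bound follows from (1.3), (1.6) and Theorem 1.2. Since $\delta q$ depends only on $x$,
$$\|(|\delta q|+|\delta q'|)\varphi\|\le c\|\delta q\|_1\|\varphi\|_*. \tag{2.1}$$
With (1.6) and stability, this proves the first bound. The second follows in the same way from
$$e''(q)(\delta q,\tau)=\partial_q^2\mathcal L(q;X)(\delta q,\tau)-\mathcal B(q)(X'(q)\delta q,X'(q)\tau).\qquad∎$$

The following conditions on a local solution $\bar q$ are used only where stated.

**Assumption 2.2.** $\max\bar q<1-\varepsilon$ and $\|\bar q\|_3<R$.

**Assumption 2.3.** $j''(\bar q)(\delta q,\delta q)>0$ for all $\delta q\in Q^3\setminus\{0\}$.

They come from [14] and [7]. Only the first inequality of Assumption 2.2 is stated in [7], but the proof there uses unconstrained optimality conditions; see also Remark 2.10.

### 2.2. Control discretization

Let $\sigma=1/N$, and partition $I$ into consecutive intervals with
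$$|I_i|\simeq\sigma^4\min(i,N+1-i)^3,\qquad i=1,\dots,N. \tag{2.2}$$
For example, take the nodes $8(i/N)^4$, $i\le N/2$, and their mirror images. Then $|I_1|\simeq|I_N|\simeq\sigma^4$, and $|I_i|\simeq\sigma d^{3/4}$ on every other interval. Let $Q_\sigma\subset Q^3$ be the subspace of piecewise quartic functions, and let $Q^{ad}_\sigma=Q^{ad}\cap Q_\sigma$.

For $q\in Q^3$ we define $\mathcal I_\sigma q\in Q_\sigma$ by two conditions: $(\mathcal I_\sigma q)''(0)=q''(0)$, and on each $I_i$ the function $(\mathcal I_\sigma q)'''$ is the $L^2$ projection of $q'''$ onto $\mathbb P_1$.

Put $\xi=q-\mathcal I_\sigma q$ and $\xi_1=\xi'-\xi'(0)$. Since $\xi'''\perp\mathbb P_1(I_i)$, the function $\xi''$ vanishes at the nodes and has zero mean on each $I_i$. So $\xi_1$ vanishes at the nodes as well. Moreover $|\xi'(0)|\le\|\xi_1\|_{L^1}$, because $\int_I\xi'=0$. Poincaré's inequality on each interval now gives
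$$\|\xi\|_{W^{m,r}(I)}\le c\sigma^{3-m}\|\xi'''\|_{L^r(I)},\qquad m=1,2,3,\quad r=1,2. \tag{2.3}$$
Integration by parts gives
$$(\xi'',\tau'')=-(\xi''',\tau')=-(\xi_1,\tau''')\qquad\forall\tau\in Q^3. \tag{2.4}$$

**Lemma 2.4.** *Let $\bar q$ be a local solution and let $\sigma$ be small.*

*(a) There is $q_\sigma\in Q_\sigma^{ad}$ with $\|\bar q-q_\sigma\|_2^2+|j(q_\sigma)-j(\bar q)|\le c\sigma^3$.*

*(b) Under Assumption 2.2, $q_\sigma=\mathcal I_\sigma\bar q$ belongs to $Q^{ad}_\sigma$. It satisfies $\|\bar q-q_\sigma\|_m\le c\sigma^{5-m}$ for $m=1,2,3$, and $|j(q_\sigma)-j(\bar q)|\le c\sigma^6$.*

*Proof.* Let $\xi=\bar q-\mathcal I_\sigma\bar q$.

(a) On $I_i$, $|\xi'''|$ is bounded by a constant times the variation of $\bar q'''$ on $I_i$. By Proposition 1.4, $\|\xi'''\|_{L^1}+\|\xi'''\|^2\le c\sigma$. Since $\bar q'''$ is bounded, (2.3) and (2.4) yield
$$\|\xi\|_{L^\infty}+\|\xi\|_{W^{1,1}}+\|\xi\|_2^2+|(\xi'',\bar q'')|\le c\sigma^3 .$$
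Hence $|j'(\bar q)\xi|\le c\sigma^3$ by Lemma 1.3. Also $\mathcal I_\sigma\bar q\le1-\varepsilon+c\sigma^3$, and
$$\|\mathcal I_\sigma\bar q\|_3^2\le\|\bar q\|_3^2-2(\bar q,\xi)_2+\|\xi\|_2^2\le R^2+c\sigma^3 .$$
Thus $q_\sigma=(1-c'\sigma^3)\mathcal I_\sigma\bar q$ is admissible for a large fixed $c'$. Taylor's formula in $Q$ gives the bound on $j$.

(b) Here $j'(\bar q)=0$, so both parts of Proposition 1.4 apply. On $I_1$ and $I_N$ we have $\|\xi'''\|_{L^2(I_i)}\le|I_i|^{1/2}\|\bar q'''\|_{L^\infty}\le c\sigma^2$. On the other intervals, $\|\xi'''\|_{L^2(I_i)}\le c\sigma^2\|d^{3/2}\bar q^{(5)}\|_{L^2(I_i)}$. So $\|\xi'''\|\le c\sigma^2$, and the claims follow from (2.3) and Taylor's formula. ∎

### 2.3. State discretization

Let $\mathcal T_h$ be a shape-regular triangulation of $\Omega_0$ in which every triangle has at least two interior edges. We require that the diameters satisfy
$$h_K\simeq h\,\big(\max_K\rho\big)^{3/4}\qquad\forall K\in\mathcal T_h. \tag{2.5}$$
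The triangles at the corners have $h_K\simeq h^4$. The number of triangles is $\simeq h^{-2}$, because $\rho^{-3/2}$ is integrable.

Let $W_h=V_h\times P_h\subset W$ be the Taylor–Hood space of continuous $\mathbb P_2$ velocities and continuous $\mathbb P_1$ pressures. Replacing $W$ by $W_h$ in (1.2) and (1.5) defines $S_h(q)\in w_D+W_h$, and then $X_h$, $e_h$ and $j_h$. The discrete problem is
$$\min_{q\in Q^{ad}_\sigma}j_h(q). \tag{2.6}$$

**Proposition 2.5 (LBB condition).** *For small $h$, the form $B(q)$ is stable on $W_h$, uniformly in $h$ and $q\in Q^{ad}$.*

*Proof.* We adapt Verfürth's argument [21] to the variable matrix $C_q$. Let $\pi\in P_h$ and $|\pi|_h^2=\sum_Kh_K^2\|\nabla\pi\|_K^2$, so that $|\pi|_h\le c\|\pi\|$. For an edge $\ell$, let $m_\ell$, $t_\ell$ and $b_\ell$ be its midpoint, unit tangent and quadratic bubble. Set
$$v_1=\sum_{\ell\text{ interior}}|\ell|^2\,(\partial_{t_\ell}\pi)\,b_\ell\,C_q(m_\ell)^{-T}t_\ell\in V_h\cap H^1_0(\Omega_0)^2.$$
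Then $\|v_1\|_{H^1}\le c|\pi|_h$. On the support of $b_\ell$ we have $C_q^TC_q(m_\ell)^{-T}=\mathrm{Id}+O(h)$. Every triangle has two interior edges, so
$$b(q)(v_1,\pi)=(C_q^Tv_1,\nabla\pi)\ge(c_0-ch)|\pi|_h^2,\qquad c_0>0 .$$

Next choose $v\in V$ with $b(q)(v,\pi)=\|\pi\|^2$ and $\|v\|_{H^1}\le c\|\pi\|$. Let $v_2\in V_h$ be its Scott–Zhang interpolant [20], corrected by edge bubbles so that $v-v_2$ has zero mean on each edge of $\Gamma_1$. Then
$$\|v_2\|_{H^1}^2+\sum_Kh_K^{-2}\|v-v_2\|_K^2\le c\|\pi\|^2,$$
and
$$|b(q)(v-v_2,\pi)|=\Big|(C_q^T(v-v_2),\nabla\pi)-\int_{\Gamma_1}\pi\,(v-v_2)_x\Big|\le c|\pi|_h\|\pi\| .$$
In the boundary term we subtracted from $\pi$ its mean on each edge. For a large fixed $M$, the field $v_h=v_2+Mv_1$ satisfies $b(q)(v_h,\pi)\ge\frac12\|\pi\|^2$ and $\|v_h\|_{H^1}\le c\|\pi\|$. ∎

Consequently $\mathcal B(q)$ is stable on $W_h^2$. Moreover, $X_h$ and $j_h$ are $C^3$ on a fixed neighbourhood of $Q^{ad}$ in $Q$, with derivatives bounded independently of $h$.

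**Lemma 2.6.** *(a) If $w\in W$ and $\mathcal Dw\in\mathcal K^2$, then $\operatorname{dist}_W(w,W_h)\le ch^2\|\mathcal Dw\|_{\mathcal K^2}$.*

*(b) If $\varphi\in\mathcal K^1$ and $\varphi_h$ is piecewise quadratic, then $\|\varphi_h\|_*\le c\|\varphi\|_{\mathcal K^1}+ch^{-2}\|\varphi-\varphi_h\|$.*

*Proof.* (a) Use the Scott–Zhang interpolant for the velocity and the Clément interpolant for the pressure. If the patch $\omega_K$ of $K$ touches no corner, then $h_K^2\simeq h^2\rho^{3/2}$ on $\omega_K$. The error on $K$ is then at most $ch^2\|\rho^{3/2}\nabla^2\mathcal Dw\|_{\omega_K}$. Otherwise $\rho\le ch^4$ on $\omega_K$, and the error is at most $c\|\mathcal Dw\|_{\omega_K}\le ch^2\|\rho^{-1/2}\mathcal Dw\|_{\omega_K}$.

(b) Let $\varphi^\sharp$ be the elementwise $L^2$ projection of $\varphi$ onto $\mathbb P_2$. Since $h_K\ge ch^4$, an inverse inequality gives $\|\varphi_h-\varphi^\sharp\|_*\le ch^{-2}\|\varphi_h-\varphi\|$. Let $\ell$ be a vertical line. If $K$ touches a corner, then
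$$\|\varphi^\sharp\|^2_{\ell\cap K}\le ch_K^{-1}\|\varphi\|_K^2\le c\|\rho^{-1/2}\varphi\|_K^2.$$
Otherwise the trace inequality gives
$$\|\varphi-\varphi^\sharp\|^2_{\ell\cap K}\le ch_K\|\nabla\varphi\|_K^2\le c\|\rho^{1/2}\nabla\varphi\|_K^2.$$
Sum over $K$ and use (1.4). ∎

**Lemma 2.7.** *For small $h$, all $q\in Q^{ad}$ and $m=1,2,3$:*

*(a) $\|X(q)-X_h(q)\|_W\le ch^2$ and $|j(q)-j_h(q)|\le ch^4$;*

*(b) $|(j-j_h)'(q)\delta q|\le ch^{m+1}\|\delta q\|_m$ for $\delta q\in Q^3$;*

*(c) $|(j-j_h)''(q)(\delta q,\delta q)|\le ch^2\|\delta q\|_2^2$ for $\delta q\in Q$.*

*Proof.* Let $\mathcal E=X-X_h$. We have Galerkin orthogonality. Expanding $\mathcal L$ at its stationary point, as in [1], also gives an exact error formula:
$$\mathcal B(q)(\mathcal E,Y_h)=0\quad\forall Y_h\in W_h^2,\qquad j_h-j=\tfrac12\mathcal B(q)(\mathcal E,\mathcal E). \tag{2.7}$$
Quasi-optimality, (1.6) and Lemma 2.6(a) prove (a). Lemma 2.6(b), applied after subtracting $w_D$, then gives $\|\mathcal D\mathcal E\|_*\le c$.

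We claim that
$$\operatorname{dist}_W(X'(q)\delta q,W_h^2)\le ch^{m-1}\|\delta q\|_m,\qquad m=1,2,3. \tag{2.8}$$
For $m=1$ and $m=3$ this follows from Lemmas 2.1 and 2.6(a). For $m=2$, cut the sine series of $\delta q$ at frequency $1/h$. The tail has $H^1$ norm at most $ch\|\delta q\|_2$, and the head has $H^3$ norm at most $ch^{-1}\|\delta q\|_2$. Applying the two known cases proves (2.8).

Differentiating the error formula and using orthogonality, we find for every $Y_h\in W_h^2$
$$(j_h-j)'(q)\delta q=\tfrac12\dot{\mathcal B}(\mathcal E,\mathcal E)+\mathcal B(\mathcal E,X'(q)\delta q-Y_h).$$
By (2.8), the last term is at most $ch^{m+1}\|\delta q\|_m$ for the best $Y_h$. The first term is at most $ch^4\|\delta q\|_2$. By (2.1), it is also at most $c\|\delta q\|_1\|\mathcal D\mathcal E\|_*\|\mathcal E\|_W\le ch^2\|\delta q\|_1$. This proves (b).

Finally, $\mathcal B(\dot{\mathcal E},Y_h)=-\dot{\mathcal B}(\mathcal E,Y_h)$. Stability and (2.8) give $\|\dot{\mathcal E}\|_W\le ch\|\delta q\|_2$, and we know that $\|\ddot{\mathcal E}\|_W\le c\|\delta q\|_2^2$. Then (c) follows from
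$$(j_h-j)''=\tfrac12\ddot{\mathcal B}(\mathcal E,\mathcal E)+2\dot{\mathcal B}(\mathcal E,\dot{\mathcal E})+\mathcal B(\dot{\mathcal E},\dot{\mathcal E})+\mathcal B(\mathcal E,\ddot{\mathcal E}).\qquad∎$$

We can now state the main result.

**Theorem 2.8 (A priori convergence estimates).** *Let the data be as in Section 1, with arbitrary $\varepsilon\in(0,1)$ and $R>0$. Let the meshes be as above, graded according to (2.2) and (2.5), with $\sigma$ and $h$ sufficiently small.*

*(a) Without further assumptions,*
$$\Big|\min_{Q^{ad}}j-\min_{Q^{ad}_\sigma}j_h\Big|\le c(\sigma^3+h^4).$$
*If some global solution satisfies Assumption 2.2, the bound improves to $c(\sigma^6+h^4)$.*

*(b) Let $\bar q$ be a local solution satisfying Assumption 2.3. There is a closed ball $\mathcal U\subset Q$ centred at $\bar q$, independent of $\sigma$ and $h$, such that $j_h$ has exactly one minimizer $\bar q_{\sigma,h}$ on $\mathcal U\cap Q^{ad}_\sigma$. It is a local solution of (2.6), and*
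$$\|\bar q-\bar q_{\sigma,h}\|_2\le c(\sigma^{3/2}+h^3).$$

*(c) If $\bar q$ also satisfies Assumption 2.2, then*
$$
\begin{aligned}
\|\bar q-\bar q_{\sigma,h}\|_m&\le c(\sigma^{5-m}+h^{5-m}),\qquad m=1,2,3,\\
\|S(\bar q)-S_h(\bar q_{\sigma,h})\|_W&\le c(\sigma^4+h^2),\\
|j(\bar q)-j_h(\bar q_{\sigma,h})|&\le c(\sigma^6+h^4).
\end{aligned}
$$
*In particular, the Hausdorff distance between the two walls is $O(\sigma^4+h^4)$.*

*Proof.* (a) Apply Lemma 2.4 to a global solution. By Lemma 2.7(a),
$$\min_{Q^{ad}}j-ch^4\le\min_{Q_\sigma^{ad}}j_h\le j(q_\sigma)+ch^4,$$
which gives both bounds.

(b) By Lemma B.2, the form $H=j''(\bar q)$ is coercive on $Q$. Lemma 2.7(c) and the bounds on the third derivatives give a ball $\mathcal U$ and $c_1>0$ such that $j''$ and $j_h''$ are at least $2c_1\|\cdot\|_2^2$ on $\mathcal U$. Let $q_\sigma$ be as in Lemma 2.4(a). It lies in $\mathcal U$, so $q_*=\bar q_{\sigma,h}$ exists and is unique. By (1.7), the inequality $j_h(q_*)\le j_h(q_\sigma)$ and Lemma 2.7(b),
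$$
\begin{aligned}
c_1\|q_*-\bar q\|_2^2\le j(q_*)-j(\bar q)&\le(j-j_h)(q_*)-(j-j_h)(q_\sigma)+j(q_\sigma)-j(\bar q)\\
&\le ch^3\|q_*-q_\sigma\|_2+c\sigma^3 .
\end{aligned}\tag{2.9}
$$
The triangle and Young inequalities give the estimate. So $q_*$ is interior to $\mathcal U$ and is a local solution.

(c) Put $t=\sigma+h$, $q_\sigma=\mathcal I_\sigma\bar q$ and $\xi=\bar q-q_\sigma$. The set
$$\mathcal C=\{q\in Q^{ad}_\sigma:\ \|q-\bar q\|_2\le t^2\}\subset\mathcal U$$
is compact and convex, and it contains $q_\sigma$. Define a continuous map $\Theta:\mathcal C\to Q_\sigma$ by
$$H(\Theta(q)-q,\tau)=-j_h'(q)\tau\qquad\forall\tau\in Q_\sigma .$$
Since $j'(\bar q)=0$, this is equivalent to
$$H(\Theta(q)-q_\sigma,\tau)=H(\xi,\tau)+(j-j_h)'(q)\tau+\int_0^1\big[e''(\bar q)-e''(\bar q+r(q-\bar q))\big](q-\bar q,\tau)\,dr .$$
Each of the three terms on the right is at most $ct^{l+1}\|\tau\|_l$, for $l=1,2,3$:

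- For the first, use Lemma 2.4(b), together with (2.4) for the principal part of $H$ and Lemma 2.1 for the rest.
- For the second, use Lemma 2.7(b).
- The third is at most $c\|q-\bar q\|_1\|\tau\|_1\le ct^2\|\tau\|_1$ by Lemma 2.1. It is also at most $c\|q-\bar q\|_2^2\|\tau\|_2\le ct^4\|\tau\|_2$, because $e'''$ is bounded.

Lemma B.3, with $l=4-m$, and Lemma 2.4(b) now give
$$\|\Theta(q)-\bar q\|_m\le ct^{5-m},\qquad m=1,2,3,\quad q\in\mathcal C. \tag{2.10}$$
For small $t$, the case $m=3$ and Assumption 2.2 show that $\Theta(q)$ is admissible. The case $m=2$ then shows that $\Theta(q)\in\mathcal C$. By Brouwer's theorem, $\Theta$ has a fixed point. It is a critical point of $j_h|_{Q_\sigma}$ in $\mathcal U$, so by convexity it equals $q_*$. Thus (2.10) is the estimate for the control.

Lemmas 2.1 and 2.7(a) bound the state error by $c\|\bar q-q_*\|_1+ch^2$. Since $j'(\bar q)=0$, the cost error is at most $c\|\bar q-q_*\|_2^2+ch^4$. ∎

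For analytic data, the controls converge at an algebraic rate even without Assumption 2.3.

**Corollary 2.9.** *In the setting of Theorem 2.8, let $\nu,\eta,f$ be real analytic. Suppose that every element of the set $\mathcal M$ of global solutions satisfies Assumption 2.2. Then there is $\theta\in(0,\frac12]$ such that every global solution $q_*$ of (2.6) satisfies $\operatorname{dist}_{H^2}(q_*,\mathcal M)\le c(\sigma^6+h^4)^\theta$.*

*Proof.* Give $Q$ the scalar product $2\alpha(q'',\tau'')$, and let $\bar j=\min_{Q^{ad}}j$. We use the Łojasiewicz–Simon inequality [3]: if a functional $j$ on a Hilbert space is analytic near a critical point $\bar q$ and its Hessian there is Fredholm, then $|j(q)-j(\bar q)|^{1-\theta}\le c\|\nabla j(q)\|_Q$ near $\bar q$, for some $\theta\in(0,\frac12]$. Here $j$ is analytic, and by Lemma 2.1 its Hessian is the identity plus a compact operator.

By Lemmas 2.1 and B.1, the map $q\mapsto q-\nabla j(q)$ is Lipschitz from $(Q^{ad},\|\cdot\|_1)$ into $Q^3$. It fixes the points of $\mathcal M$. By compactness, there are $\theta,\delta,c_2>0$ with the following property. At each $q\in Q^{ad}$ with $0<j(q)-\bar j\le\delta$, the direction $-\nabla j(q)$ is feasible, and $\varphi=(j-\bar j)^\theta$ decreases along it with slope at least $2c_2$.

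By Theorem 2.8(a) and Lemma 2.7(a), $j(q_*)-\bar j\le c(\sigma^6+h^4)\le\delta$. Let $\hat q$ minimize $\varphi+c_2\|\cdot-q_*\|_Q$ on $Q^{ad}$, as in Ekeland's principle. Then $\varphi(\hat q)\le\varphi(q_*)$, and the slope bound forces $\varphi(\hat q)=0$. Hence $\hat q\in\mathcal M$ and $c_2\|\hat q-q_*\|_Q\le\varphi(q_*)$. ∎

**Remark 2.10.** Suppose in Theorem 2.8(b) that $\max\bar q<1-\varepsilon$ and $j'(\bar q)\ne0$. Then $\kappa=0$ and $\mu>0$ in (1.8), so $\|\bar q\|_3=R$ and $\bar q\in H^5(I)$. The proof of Lemma 2.4(a) gives $\|\bar q-q_\sigma\|_3^2+|j(q_\sigma)-j(\bar q)|\le c\sigma^4$. On $\mathcal U\cap Q^{ad}$ we have
$$j(q)-j(\bar q)\ge\mu(\bar q,\bar q-q)_3\ge\tfrac\mu2\|q-\bar q\|_3^2.$$
Arguing as in (2.9), with $m=3$ in Lemma 2.7(b), we get $\|\bar q-\bar q_{\sigma,h}\|_3\le c(\sigma^2+h^4)$. We claim no $H^3$ rate in the borderline case $\|\bar q\|_3=R$, $j'(\bar q)=0$.

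**Remark 2.11.** The grading serves only to compensate the weights. Suppose that (1.6) and Lemma 2.1 hold with $H^2(\Omega_0)$ in place of $\mathcal K^2$, which is regularity of the kind assumed in [7]. Then the same proofs, with $\rho=d=1$, give Theorem 2.8 on quasi-uniform meshes.

## 3. Sharpness of the estimates

We examine three test cases analytically. In all of them $\nu=1$, $\eta=0$ and $g_D=g_N=0$.

### 3.1. Test case 1

Let $\varepsilon=\frac12$ and $\beta=0$. Take $f=-\Delta u^*$, where $u^*\ne0$ is smooth, solenoidal and compactly supported in $I\times(\frac12,1)$. The physical state is $(u^*,0)$ for every admissible $q$, so $e$ is constant. The solution is $\bar q=0$, and it satisfies both assumptions.

The field $u^*$ has a nonzero third derivative on some interior disc, where $h_K\simeq h$. Taylor expansion on the triangles in this disc gives $\|\nabla(u^*-v_h)\|\ge ch^2$ for all $v_h\in V_h$. For $(u_h,p_h)=S_h(0)$ we have $(\nabla(u^*-u_h),\nabla u_h)=b(0)(u_h,p_h)=0$. Hence
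$$j(\bar q)-j_h(\bar q_{\sigma,h})\ge j(0)-j_h(0)=\|\nabla(u^*-u_h)\|^2\ge ch^4 .$$
So the terms $h^2$ for the state and $h^4$ for the cost and the optimal value cannot be improved.

### 3.2. Test case 2

Let $f=0$, so that $j_h=j$. Define
$$\bar q=x-2x^3+x^4-\tfrac18(3d-4d^3),\qquad\text{so that}\qquad \bar q''=-12x(1-x)+3d\le0 .$$
Its maximum is $\bar q(\frac12)=\frac3{16}$. Take $\varepsilon=\frac{13}{16}$, $R>\|\bar q\|_3$, $\alpha=\beta=1$ and $\overline V=24+\int_I\bar q$. Then $j'(\bar q)\tau=-12\tau(\frac12)$, and therefore $j(q)-j(\bar q)\ge\|(q-\bar q)''\|^2$ on $Q^{ad}$.

If $\frac12$ is the midpoint of some $I_i$, the kink of $\bar q''$ gives $\|(q-\bar q)''\|^2\ge c\sigma^3$ for all $q\in Q_\sigma$. So $\sigma^3$ in Theorem 2.8(a) and $\sigma^{3/2}$ in Theorem 2.8(b) are sharp.

### 3.3. Test case 3

Let $\beta=0$ and $f=-\Delta u^*$ with $u^*=\operatorname{curl}(y^2\chi)$, where $\chi\in C_c^\infty(I\times(-1,1))$ and $\chi(\cdot,0)\not\equiv0$. At $q=0$ we have $u=u^*$ and $z=2u^*$. Thus $\psi_0=-4\chi(\cdot,0)^2$ is not constant.

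For large $\alpha$, $j$ is uniformly convex on $Q^{ad}$. With the gradient used in Corollary 2.9, $\|q-\nabla j(q)\|_3\le c/\alpha$ on $Q^{ad}$, with $c$ independent of $\alpha$. Testing (1.7) with $\bar q-\nabla j(\bar q)$ gives $\nabla j(\bar q)=0$ and $\|\bar q\|_3\le c/\alpha$. So both assumptions hold. By Lemma 2.1, $-2\alpha\bar q^{(4)}=\psi_{\bar q}\to\psi_0$ in $H^{-1}(I)$ as $\alpha\to\infty$. We can therefore fix $\alpha$ such that $\bar q^{(5)}\not\equiv0$ on some compact interval $J\subset I$.

Let $g_i$ be the mean of $\bar q^{(5)}$ on $I_i\subset J$. Comparing $\bar q$ with $g_ix^5/120$ and scaling gives
$$\inf_{P\in\mathbb P_4}|\bar q-P|_{H^m(I_i)}\ge|I_i|^{5-m}\big(c\|g_i\|_{L^2(I_i)}-c'\|\bar q^{(5)}-g_i\|_{L^2(I_i)}\big).$$
Here $|I_i|\simeq\sigma$, and the piecewise means converge to $\bar q^{(5)}$ in $L^2(J)$. Hence, for small $\sigma$,
$$\|\bar q-q\|_m\ge c\sigma^{5-m}\quad(m=1,2,3),\qquad j(q)-j(\bar q)\ge c\sigma^6\qquad\forall q\in Q_\sigma^{ad}.$$
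So $\sigma^{5-m}$ is sharp, and letting $h\to0$ shows that $\sigma^6$ is sharp. Together with Test case 1, this shows that for $\sigma\simeq h$ no order in Theorem 2.8(c) can be raised.

## Conclusions

On corner-graded meshes, the scheme of [7] needs neither small controls nor a smooth state. Its optimal value always converges at rate $\sigma^3+h^4$. At a minimizer with inactive constraints and positive second variation, the wall and the cost converge with order at least four, although the state converges in general only with order two.

## Appendix A. Additional regularity

We prove Theorem 1.2. Put $A=\nu^qA_q$, $C=C_q$ and $U=(\nabla u,p)$. Moving the term with $\eta$ to the right, the problem reads
$$(\nabla u\,A-pC,\nabla v)=(G,\nabla v)+(k,v)\quad\forall v\in V,\qquad C:\nabla u=g. \tag{A.1}$$
By Proposition 1.1,
$$\|w\|_W+\|(G,g)\|_{\mathcal K^2}+\|k\|_{\mathcal K^1}\le c\|\mathsf G\|_{\mathcal K^2}.$$
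It suffices to bound $\|U\|_{\mathcal K^2}$. The coefficients are uniformly Lipschitz, and their second derivatives are bounded by $c(1+|q'''(x)|)$.

Let $O_t$ be the intersection of $\Omega_0$ with a disc of radius $t$, and assume that it is a disc, a half-disc or a quarter-disc. Let $V(O_t)$, normed by $\|\nabla v\|$, consist of the $H^1$ fields that satisfy the conditions of $V$ on $\partial O_t\cap\partial\Omega_0$ and vanish on one half of the circular boundary. The proof of Proposition 1.1 and scaling show that (A.1), posed on $V(O_t)\times L^2(O_t)$, is uniquely solvable, with
$$\|U\|_{O_t}\le c\big(\|(G,g)\|_{O_t}+\|k\|_{V(O_t)'}\big),\qquad \|k\|_{V(O_t)'}\le ct\|k\|_{O_t}. \tag{A.2}$$
This estimate and the next lemma also hold, with the same proofs, for the constant coefficients used below.

**Lemma A.1.** *Let $O_t\subset O_{2t}$ be concentric discs or half-discs, and let $(u,p)$ solve (A.1) in $O_{2t}$. Then*
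$$\sum_{l=1}^2t^l\|\nabla^lU\|_{O_t}\le c\Big(\|U\|_{O_{2t}}+\sum_{l=0}^2t^l\|\nabla^l(G,g)\|_{O_{2t}}+\sum_{l=0}^1t^{l+1}\|\nabla^lk\|_{O_{2t}}\Big).$$

*Proof.* We use Nirenberg's difference quotients. Rescale to $t=1$, and subtract the mean from each component of $u$ that carries no essential condition. Then $\|u\|_{H^1(O_2)}\le c\|U\|_{O_2}$. For a cut-off function $\chi$, the pair $\chi(u,p)$ solves (A.1) with data
$$\chi G+(u\otimes\nabla\chi)A,\qquad \chi k+(G-\nabla u\,A+pC)\nabla\chi,\qquad \chi g+C:(u\otimes\nabla\chi).$$
So in each of the two steps below we may assume that the solution vanishes near the circular boundary. Let $\tau$ and $n$ be the directions tangent and normal to the diameter (any two coordinate directions for a disc).

*First derivatives.* Applying (A.2) to difference quotients in the direction $\tau$ bounds $\partial_\tau U$ in $L^2$. Let $\Sigma=\nabla u\,A-pC-G$. Then $\partial_\tau\Sigma\in L^2$ and $\partial_n(\Sigma n)=-k-\partial_\tau(\Sigma\tau)$, so $\Sigma n\in H^1$. Now
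$$(n\cdot An)\,\partial_nu-p\,Cn=\Sigma n+Gn-(\tau\cdot An)\,\partial_\tau u,\qquad Cn\cdot\partial_nu=g-C\tau\cdot\partial_\tau u. \tag{A.3}$$
This linear system for $(\partial_nu,p)$ has determinant $(n\cdot An)|Cn|^2\ge c>0$. Hence $U$ is bounded in $H^1$.

*Second derivatives.* The pair $\partial_\tau(u,p)$ solves (A.1) with data
$$\partial_\tau G-\nabla u\,\partial_\tau A+p\,\partial_\tau C,\qquad \partial_\tau k,\qquad \partial_\tau g-\partial_\tau C:\nabla u.$$
These lie in $H^1$, $L^2$ and $H^1$, because $q'''\in L^2(I)$ and $U\in H^1\subset L^\infty_x(L^2_y)$. The first step gives $\partial_\tau U\in H^1$. Then $\partial_\tau\Sigma\in H^1$ and $\Sigma n\in H^2$. Since $H^2$ is an algebra, (A.3) bounds $U$ in $H^2$. ∎

At the upper corners, $DT_q$ is the identity. At a lower corner $(x_0,0)$ it is the shear with slope $q'(x_0)$. Freezing $A$ and $C$ at a corner thus gives a system that depends on $q$ at most through this slope.

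**Lemma A.2.** *For each corner and each slope there are $\lambda>\frac12$ and $c$ with the following property. Let $(u,p)\in H^1\times L^2$ solve the frozen system with zero data in the quarter-disc $O_1$, with the homogeneous boundary conditions on its straight sides. Then $\|U\|_{O_t}\le ct^\lambda\|U\|_{O_1}$ for $0<t<1$.*

*Proof.* At an upper corner, reflect across $\Gamma_2$, with $u_x,p$ even and $u_y$ odd. This gives a solution in a half-disc with a single type of boundary condition. By Lemma A.1, $U$ is bounded near the centre, so $\lambda=1$ works.

At a lower corner, undo the shear and normalize $\nu=1$. We obtain the Stokes system in a sector $0<\vartheta<\omega$ with $\omega<\pi$. On $\vartheta=\omega$ we have $u=0$. On $\vartheta=0$ we have either $u=0$ or $\partial_nu-pn=0$. By Lemma A.1 these boundary problems are elliptic. Call $\mu\in\mathbb C$ an *exponent* if there is a nonzero solution of the form $(r^\mu u_0(\vartheta),r^{\mu-1}p_0(\vartheta))$. Let $\mathcal X_a$ be the space with norm
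$$\sum_{l\le2}\|r^{l-1-a}\nabla^lu\|+\sum_{l\le1}\|r^{l-a}\nabla^lp\|.$$

We use Kondrat'ev's theorem for elliptic systems [15, §1.4] in the following form. *If the strip $0\le\operatorname{Re}\mu\le\lambda$ contains no exponent, then every solution in $\mathcal X_0$ whose data are supported in a fixed annulus belongs to $\mathcal X_\lambda$, and its $\mathcal X_\lambda$ norm is at most $c$ times its $\mathcal X_0$ norm.*

Multiply $(u,p)$ by a cut-off function equal to one near the vertex. By Hardy's inequality and Lemma A.1, the product has $\mathcal X_0$ norm at most $c\|U\|_{O_1}$. A bound in $\mathcal X_\lambda$ gives the required decay. Since $\min(1,\frac\pi{2\omega})>\frac12$, it remains to exclude exponents $\mu=a+ib$ with
$$0\le a<\min\Big(1,\frac{\pi}{2\omega}\Big).$$

If $a=0$, test the equations with $\bar u$ on $1<r<2$. The terms on the two arcs cancel, so $\nabla u=0$. Then $u=0$ and $p=0$.

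Let $0<a<1$ and $Z=re^{i\vartheta}$. The angular system has order four, and its general solution is given by the Goursat formulas
$$
\begin{aligned}
u_x+iu_y&=c_1Z^\mu-\mu c_2Z\bar Z^{\mu-1}-c_3\bar Z^\mu,\\
u_x-iu_y&=c_2\bar Z^\mu-\mu c_1\bar ZZ^{\mu-1}-c_4Z^\mu,\\
p&=-2\mu(c_1Z^{\mu-1}+c_2\bar Z^{\mu-1}).
\end{aligned}
$$
The condition on $\vartheta=0$ reads $\varkappa c_1+\mu c_2+c_3=\varkappa c_2+\mu c_1+c_4=0$, with $\varkappa=-1$ in the Dirichlet case and $\varkappa=3$ in the other. The condition on $\vartheta=\omega$ then becomes
$$(\varkappa+e^{2i\mu\omega})c_1+\mu(1-e^{2i\omega})c_2=0,\qquad \mu(1-e^{-2i\omega})c_1+(\varkappa+e^{-2i\mu\omega})c_2=0 .$$
A nonzero solution exists exactly when
$$\varkappa^2+1+2\varkappa\cos2\mu\omega=4\mu^2\sin^2\omega. \tag{A.4}$$

For $\varkappa=-1$ this says $\sin^2\mu\omega=\mu^2\sin^2\omega$. But $\sin a\omega>a\sin\omega$ by concavity, so
$$|\sin\mu\omega|^2=\sin^2a\omega+\sinh^2b\omega>|\mu|^2\sin^2\omega .$$
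For $\varkappa=3$, the imaginary part of (A.4) is $-6\sin(2a\omega)\sinh(2b\omega)=8ab\sin^2\omega$. As $0<2a\omega<\pi$, this forces $b=0$. The left side of (A.4) is then at least $4$, while the right side is less than $4$. ∎

*Proof of Theorem 1.2.* We use a Campanato iteration, as in [8]. Fix a corner and a slope $s_0$, with frozen coefficients $A_0,C_0$. On the quarter-disc $O_t$,
$$|A-A_0|+|C-C_0|\le c(t+\delta),$$
where $\delta=|q'(x_0)-s_0|$ at a lower corner and $\delta=0$ at an upper one.

Write (A.1) as the frozen system with data $G-\nabla u(A-A_0)+p(C-C_0)$, $k$ and $g-(C-C_0):\nabla u$. Subtract from $(u,p)$ the solution in $V(O_t)\times L^2(O_t)$ with the same data. Estimate that solution by (A.2), and the difference by Lemma A.2. For $0<\theta<1$ we get
$$\|U\|_{O_{\theta t}}\le c(\theta^\lambda+t+\delta)\|U\|_{O_t}+c\|(G,g,k)\|_{O_t}.$$
Since $\lambda>\frac12$, we can choose first $\theta$, then $t_0$ and $\delta_0$, so that $c(\theta^\lambda+t_0+\delta_0)\le\frac12\theta^{1/2}$. Put $t_n=\theta^nt_0$ and $a_n=t_n^{-1/2}\|U\|_{O_{t_n}}$. For $\delta\le\delta_0$,
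$$a_{n+1}\le\tfrac12a_n+c\,t_n^{-1/2}\|(G,g,k)\|_{O_{t_n}} .$$
For every function $\varphi$ we have $\sum_nt_n^{-1}\|\varphi\|^2_{O_{t_n}}\simeq\|\rho^{-1/2}\varphi\|^2_{O_{t_0}}$. Summing the recursion in $\ell^2$ therefore gives
$$\|\rho^{-1/2}U\|_{O_{t_0}}\le c\|U\|+c\|(G,g,k)\|_{\mathcal K^0}.$$
The slopes of admissible controls lie in a compact interval, so finitely many $s_0$ suffice. Hence $\|U\|_{\mathcal K^0}\le c\|\mathsf G\|_{\mathcal K^2}$, uniformly in $q$.

Finally, cover $\Omega_0$ by discs and half-discs $O_t$ such that $t\simeq\rho$ on $O_{2t}$ and the sets $O_{2t}$ have bounded overlap. Multiply the estimate of Lemma A.1 by $t^{-1/2}$, square and sum. ∎

**Remark A.3.** The weights cannot be dropped. For $\varkappa=3$ and $\omega=\pi/2$, the corner studied in [2], equation (A.4) is $10+6\cos\pi\mu=4\mu^2$. By a change of sign it has a root in $(\frac43,\frac32)$. Multiply the stream function and the pressure of a corresponding real solution by a cut-off function equal to one near $(1,0)$. The result is the state for $q=0$, $\nu=1$, $\eta=0$, $g_D=0$ and smooth $f,g_N$ that vanish near all corners. Its velocity is not in $H^3(\Omega_0)$.

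## Appendix B. Results for the second variation of $j$

**Lemma B.1.** *Let $Y=Q$ or $Y=Q_\sigma$. If $\chi\in Y$ and $|(\chi'',\tau'')|\le M\|\tau\|_1$ for all $\tau\in Y$, then $\|\chi\|_3\le cM$.*

*Proof.* By the Riesz theorem there is $g\in H^1_0(I)$ with $\|g\|_1\le cM$ and $(\chi'',\tau'')=(g',\tau')=-(g,\tau'')$ for $\tau\in Y$. If $Y=Q$, then $\chi''=-g$. If $Y=Q_\sigma$, then $\chi''=-\Pi g$, where $\Pi$ is the $L^2$ projection onto continuous piecewise quadratics. It remains to show that $\Pi$ is bounded in $H^1$, which we do in the manner of [4].

The Gram matrix of the $L^2$-normalized nodal basis is banded, and its spectrum lies in a fixed compact subset of $(0,\infty)$. The entries of its inverse therefore decay exponentially away from the diagonal [5]. Let $g_\sigma$ be the piecewise linear interpolant of $g$. With an inverse inequality we get, for a fixed $\theta<1$,
$$\|(\Pi(g-g_\sigma))'\|_{L^2(I_i)}\le c\sum_l\theta^{|i-l|}\frac{|I_l|}{|I_i|}\,\|g'\|_{L^2(I_l)} .$$
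By (2.2), $|I_l|/|I_i|\le c(1+|i-l|)^3$. Since $\Pi g_\sigma=g_\sigma$, Young's convolution inequality gives $\|(\Pi g)'\|\le c\|g'\|$. ∎

Now let $\bar q$ satisfy Assumption 2.3, and write
$$H(\chi,\tau)=j''(\bar q)(\chi,\tau)=2\alpha(\chi'',\tau'')+H_1(\chi,\tau).$$
By Lemma 2.1, $|H_1(\chi,\tau)|\le c\|\chi\|_1\|\tau\|_1$. The next compactness argument follows [14].

**Lemma B.2.** *The form $H$ is coercive on $Q$.*

*Proof.* By density, $H\ge0$ on $Q$. Suppose that $\|\chi_n''\|=1$ and $H(\chi_n,\chi_n)\to0$. A subsequence converges weakly in $Q$ and strongly in $H^1$ to some $\chi$. Then $H_1(\chi,\chi)=-2\alpha$, so $\chi\ne0$, and $H(\chi,\chi)\le0$. Hence $H(\chi,\cdot)=0$. Lemma B.1 gives $\chi\in Q^3$, which contradicts Assumption 2.3. ∎

**Lemma B.3.** *For $\chi\in Q_\sigma$ and $m=1,2,3$,*
$$\|\chi\|_m\le c\sup_{0\ne\tau\in Q_\sigma}\frac{H(\chi,\tau)}{\|\tau\|_{4-m}} .$$

*Proof.* Denote the supremum by $M_m$. The case $m=2$ is Lemma B.2. It gives $\|\chi\|_1\le cM_2\le cM_3$. Thus $|(\chi'',\tau'')|\le cM_3\|\tau\|_1$ on $Q_\sigma$, and Lemma B.1 proves the case $m=3$.

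For $m=1$, let $\chi^*\in Q_\sigma$ solve $H(\chi^*,\tau)=(\chi,\tau)_1$ for all $\tau\in Q_\sigma$. The case $m=3$ gives $\|\chi^*\|_3\le c\|\chi\|_1$. Therefore $\|\chi\|_1^2=H(\chi,\chi^*)\le cM_1\|\chi\|_1$. ∎
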